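# Sampled Self-Prediction Converges to AIXI

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-AIXI replaces planning by one greedy step against a Bayesian prediction of its own behavior. Its convergence to AIXI was stated in expectation, under an unverified off-policy condition. Later work removed that condition at the price of forced exploration and a residual error $\varepsilon$. We show that it suffices to occasionally replace the exact posterior average over policies by a posterior sample. If the policy class contains the agent and is closed under one-step improvement, the resulting agent converges to AIXI almost surely, with no residual error, under every prior. Both requirements hold for the universal reflective-oracle class. The agent needs no forced exploration, and it can follow the original Self-AIXI rule with probability tending to one. If it also samples the environment, it is strongly asymptotically optimal. Conversely, when only policies are sampled and the sample sizes $K_t$ follow a schedule fixed in advance, convergence for all environment classes holds exactly when $\liminf_t\mathbb E[1/K_t]>0$. In particular, unmodified Self-AIXI can fail under every universal policy prior.

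## 1 Introduction

A reinforcement learning agent can find good actions by searching over its future behavior, or by predicting that behavior and improving on the prediction. AIXI [2] is the universal agent of the first kind. Catt et al. [1] introduced Self-AIXI as a universal agent of the second kind. Their main theorem says that its Bayesian value approaches that of AIXI in expectation. It assumes that the agent belongs to its own policy class, and that it is *sensible off-policy*, a property they conjecture to hold outside exotic cases.

Wyeth et al. [4] showed how to meet the first assumption with reflective oracles. The strongest result we know on the second is due to Kim and Lee [3], who add uniformly random actions at a constant rate and prove asymptotic $\varepsilon$-optimality. Random actions leave a residual error, and they include actions that the agent knows to be fatal. The question remains whether a one-step self-predictive agent can reach AIXI's value exactly without them.

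The difficulty is that a self-model may predict the agent's actual behavior perfectly, while predicting that it would behave badly after trying something new. Such a model lowers the average value of the new action, so the action is never tried and the model is never refuted. We observe that in a rich class, any such model survives together with improved versions of itself. The improved versions can be outvoted in an average, but a finite sample sometimes contains nothing else. Our contributions are:

- We define Sampled Self-AIXI and prove that it converges to AIXI almost surely under every prior, without an off-policy condition or forced exploration. The probability of sampling can tend to zero.
- We prove that sampling the environment as well gives exact strong asymptotic optimality.
- We characterize the time-dependent sampling schedules that guarantee convergence. The converse direction shows that some change to Self-AIXI is necessary, and that the main theorem of [1] fails as literally stated.

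## 2 Background

### 2.1 General Reinforcement Learning

The sets of actions $\mathcal A$, observations $\mathcal O$ and rewards $\mathcal R\subset[0,1]$ are finite, with $|\mathcal A|\ge2$. Percepts are elements $e=(o,r)$ of $\mathcal E=\mathcal O\times\mathcal R$. The history $h_{<t}=a_1e_1\dots a_{t-1}e_{t-1}$ has length $|h_{<t}|=t-1$. A policy $\sigma(a|h)$ and an environment $\nu(e|ha)$ are probability distributions defined at every history. Together they induce a measure $\nu^\sigma$ on infinite histories. We fix a discount factor $\gamma\in(0,1)$.

**Definition 1** (Value and gain). *Let*
$$V_\nu^\sigma(h_{<t}):=(1-\gamma)\,\mathbb E_\nu^\sigma\Big[\sum_{k\ge t}\gamma^{k-t}r_k\,\Big|\,h_{<t}\Big],\qquad Q_\nu^\sigma(h,a):=\sum_e\nu(e|ha)\big((1-\gamma)r+\gamma V_\nu^\sigma(hae)\big).$$
*The optimal value is $V_\nu^*:=\sup_\sigma V_\nu^\sigma$. The one-step gain is*
$$g_\nu^\sigma(h):=\max_aQ_\nu^\sigma(h,a)-V_\nu^\sigma(h)\ge0 .$$

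All values lie in $[0,1]$. We write $D_\infty(P,R|h):=\sup_B|P(B|h)-R(B|h)|$ for the total variation distance given $h$.

**Lemma 2** (Blackwell and Dubins [6]). *If $P$ and $R$ are probability measures on infinite histories and $P\ll R$, then $D_\infty(P,R|h_{<t})\to0$ $P$-almost surely.*

### 2.2 Universal Artificial Intelligence

Let $\mathcal M$ and $\mathcal P$ be countable classes of environments and policies, with repetitions allowed. Their priors $w$ and $\omega$ are strictly positive and sum to one.

**Definition 3** (Mixtures). *Let $\xi(e|ha):=\sum_\nu w(\nu|h)\nu(e|ha)$ and $\zeta(a|h):=\sum_\sigma\omega(\sigma|h)\sigma(a|h)$, where*
$$w(\nu|hae):=w(\nu|h)\frac{\nu(e|ha)}{\xi(e|ha)},\qquad \omega(\sigma|hae):=\omega(\sigma|h)\frac{\sigma(a|h)}{\zeta(a|h)}.$$
*If a denominator vanishes, that posterior is left unchanged.*

Values are linear in the environment: $V_\xi^\sigma(h)=\sum_\nu w(\nu|h)V_\nu^\sigma(h)$, and likewise for $Q$. AIXI is an optimal policy for $\xi$, so its value is $V_\xi^*$.

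**Definition 4** (Self-AIXI [1, Equation 3 and Definition 10]). *The policy $\pi_S$ plays a maximizer of*
$$\bar Q(h,a):=\sum_{\sigma\in\mathcal P}\omega(\sigma|h)\sum_{\nu\in\mathcal M}w(\nu|h)\,Q_\nu^\sigma(h,a).$$

One may instead use the action value $Q^\zeta_\xi$ of the policy $\zeta$, which also conditions the posterior on $a$. Appendix B covers that reading.

The main theorem of [1] (their Theorem 18) has the conclusion
$$\mathbb E_\mu^{\pi_S}\big[V_\xi^*(h_{<t})-V_\xi^{\pi_S}(h_{<t})\big]\to0\qquad\text{for all }\mu\in\mathcal M.\tag{1}$$
It assumes that $\pi_S\in\mathcal P$ and that $\pi_S$ is sensible off-policy. With $\Delta:=V_\xi^*-V_\xi^{\pi_S}$, the latter means that for some $\alpha<1/\gamma-1$ and all large $t$,
$$\mathbb E_\xi^{\pi_S}\Big[\max_a\sum_e\xi(e|h_{<t}a)\Delta(h_{<t}ae)\Big]\le(1+\alpha)\,\mathbb E_\xi^{\pi_S}\big[\Delta(h_{<t+1})\big].\tag{2}$$

## 3 Sampled Self-prediction in General Reinforcement Learning

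We treat two modes together.

- In *self-sampling*, only the policy is sampled. We put $\mathcal N:=\{\xi\}$ and $\tilde w(\xi|h):=1$.
- In *joint sampling*, the environment is sampled too. We put $\mathcal N:=\mathcal M$ and $\tilde w:=w$.

A *hypothesis* is a pair $x=(\sigma,\nu)\in\mathcal P\times\mathcal N$, with posterior weight $W(x|h):=\omega(\sigma|h)\tilde w(\nu|h)$. We write $\sigma_x,V_x,Q_x,g_x$ for $\sigma,V_\nu^\sigma,Q_\nu^\sigma,g_\nu^\sigma$. In both modes $\bar Q(h,a)=\sum_xW(x|h)Q_x(h,a)$.

**Definition 5** (Sampled Self-AIXI). *A schedule assigns to each history a distribution $q(\cdot|h)$ on $\{1,2,\dots\}\cup\{\infty\}$. At history $h$, the agent $\pi_T$ draws $K\sim q(\cdot|h)$ and plays a maximizer of*
$$\hat Q(a):=\begin{cases}\frac1K\sum_{i=1}^KQ_{x_i}(h,a),\quad x_1,\dots,x_K\text{ i.i.d. from }W(\cdot|h),&K<\infty,\\[2pt] \bar Q(h,a),&K=\infty.\end{cases}$$
*Ties may be broken in any way using $h$, the current draws and fresh randomness. When $K=\infty$, they are broken as by $\pi_S$.*

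Self-AIXI is the case $K\equiv\infty$. For every schedule, $\hat Q$ is an unbiased estimate of $\bar Q(h,\cdot)$, and the only maximization is over the current action.

**Remark 6** (No forced exploration). *If $Q_\xi^\sigma(h,b)>Q_\xi^\sigma(h,a)$ for all $\sigma\in\mathcal P$, then the self-sampling agent never plays $a$ at $h$. In contrast, an agent with a constant rate of uniform exploration eventually enters any trap that remains available.*

To say how often the agent should sample, we measure how much its hypotheses disagree:
$$\delta_h(x,y):=\sum_a|\sigma_x(a|h)-\sigma_y(a|h)|+\sum_a\big|\sigma_x(a|h)Q_x(h,a)-\sigma_y(a|h)Q_y(h,a)\big|,$$
$$s(h):=\sum_{x,y}W(x|h)W(y|h)\,\delta_h(x,y).$$
The function $\delta_h$ is a pseudometric, and $|V_x(h)-V_y(h)|\le\delta_h(x,y)\le4$.

**Definition 7** (Responsive schedule). *A schedule is responsive if there are $n\in\mathbb N$ and $c>0$ such that $p(h):=q(\{1,\dots,n\}|h)$ satisfies*
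$$p(h)>0\quad\text{and}\quad p(h)\ge c\,s(h)^{1/3}$$
*for all sufficiently long histories $h$.*

There are two main examples.

1. A schedule $q(\cdot|h_{<t})=q_t$ that depends only on time is responsive if $\liminf_t\mathbb E_{q_t}[1/K]>0$, where $1/\infty:=0$. This follows from $\mathbb E[1/K]\le p+1/n$ and $s\le4$. It covers every fixed finite sample size. It also covers drawing one sample with a fixed probability $\tau>0$ and following Self-AIXI otherwise.
2. The *vanishing schedule* takes $K=1$ with probability
$$\tau(h_{<t}):=\min\{1,\ 1/t+s(h_{<t})^{1/3}\}$$
and $K=\infty$ otherwise.

### 3.1 Choice of class and prior

Catt et al. motivate Self-AIXI by noting that a universal class can represent policy improvement [1, Remark 12]. We use a precise version of this property, in which a policy is changed only where there is something to gain.

**Definition 8** (Closure under improvement). *A policy $\sigma'$ is an $(m,\eta)$-improvement of $\sigma$ in $\nu$ if, at every history $h$:*

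- *(I1) $\sigma'(\cdot|h)=\sigma(\cdot|h)$ if $|h|<m$ or $g_\nu^\sigma(h)\le\eta$;*
- *(I2) $\sum_a\sigma'(a|h)Q_\nu^\sigma(h,a)\ge V_\nu^\sigma(h)$;*
- *(I3) $\sum_a\sigma'(a|h)Q_\nu^\sigma(h,a)\ge\max_aQ_\nu^\sigma(h,a)-2\eta$ if $|h|\ge m$.*

*The class $\mathcal P$ is closed under improvement if it contains such a $\sigma'$ for all $\sigma\in\mathcal P$, $\nu\in\mathcal N$, $m\in\mathbb N$ and rational $\eta>0$.*

Our theorem needs this closure and $\pi_T\in\mathcal P$. We verify both for the class that Wyeth et al. use for Self-AIXI.

We rely on the existence of a *reflective oracle* $O$ (see [11] and [4, Section 4 and Appendix C]). This is a randomized binary oracle with the following property. For each probabilistic Turing machine $M$ with access to $O$ and each input $z$, there is a distribution $\bar\lambda_M(\cdot|z)$ on $\mathcal A$ such that:

- (R1) $\bar\lambda_M(a|z)$ is at least the probability that $M$ halts on $z$ with output $a$;
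- (R2) for rational $u\in[0,1]$, the query $(M,z,u,a)$ is answered $1$ if $u<\bar\lambda_M(a|z)$ and $0$ if $u>\bar\lambda_M(a|z)$.

The class $\mathcal P^O:=(\bar\lambda_M)_M$ contains all computable policies. A function is *$O$-estimable* if an almost surely halting oracle machine computes it to any requested precision. Whenever we use $\mathcal P^O$, we take $\gamma$ and the rewards to be computable.

**Proposition 9** (The universal class qualifies). *Let $\mathcal P=\mathcal P^O$, and let $\omega$ and the schedule be $O$-estimable. For self-sampling, let $\xi$ be $O$-estimable. For joint sampling, let $\mathcal M$ be a uniformly $O$-estimable list containing a full-support environment, and let $w$ be $O$-estimable. Then $\mathcal P$ is closed under improvement, and $\pi_T\in\mathcal P$ when ties are broken by $O$. The vanishing schedule is $O$-estimable under these conditions on the classes and priors.*

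The two requirements can also be met without any computability assumption.

**Proposition 10** (Every class can be completed). *Let $(\mathcal M,w)$ be arbitrary and let $\mathcal P_0$ be a countable policy class. Take either mode, with a schedule that depends only on time or with the vanishing schedule. Then there are a countable class $\mathcal P\supseteq\mathcal P_0$, a prior and a tie-breaking rule such that $\mathcal P$ is closed under improvement and $\pi_T\in\mathcal P$.*

## 4 Theoretical Results

The results of this section are:

- Theorem 15: $V_\xi^*-V_\xi^{\pi_T}\to0$ almost surely. With joint sampling, also $V_\mu^*-V_\mu^{\pi_T}\to0$ almost surely.
- Corollary 16: under the vanishing schedule, the agent follows Self-AIXI with probability tending to one.
- Theorem 17 and Corollary 18: for self-sampling with time-dependent schedules, $\liminf_t\mathbb E_{q_t}[1/K]>0$ is also necessary.

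The remaining proofs are in Appendix A. From here on we abbreviate $\pi:=\pi_T$.

### 4.1 Almost sure AIXI-like behavior

We begin with the limiting behavior of the posterior.

**Lemma 11** (Survivors agree). *Suppose $\pi\in\mathcal P$. There is a set $G$ with $\xi^\pi(G)=1$ such that, along every infinite history in $G$:*

- *(a) $W(\cdot|h_{<t})$ converges in $\ell^1$ to a probability distribution $W_\infty(\sigma,\nu)=\omega_\infty(\sigma)\tilde w_\infty(\nu)$;*
- *(b) $\delta_{h_{<t}}(x,y)\to0$ whenever $W_\infty(x)>0$ and $W_\infty(y)>0$;*
- *(c) $\omega_\infty(\pi)>0$.*

*Moreover, for every $\nu\in\mathcal N$, we have $\tilde w_\infty(\nu)>0$ $\nu^\pi$-almost surely.*

We say that a policy, environment or hypothesis *survives* if its limiting weight is positive.

*Proof.* Put $P_x:=\nu^\sigma$ for $x=(\sigma,\nu)$, and $R:=\xi^\zeta=\sum_xW(x)P_x$. The functions $f_x:=W(x)\,dP_x/dR$ sum to one $R$-almost surely, and $W(x|h_{<t})=\mathbb E_R[f_x|h_{<t}]$. Martingale convergence gives $W(x|h_{<t})\to f_x$ for all $x$, $R$-almost surely. By Scheffé's lemma the convergence is in $\ell^1$. The marginals therefore converge too, which gives (a) with $W_\infty(x)=f_x$.

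Let $B_x$ be the event that $D_\infty(P_x,R|h_{<t})\not\to0$. By Lemma 2,
$$\int_{B_x}f_x\,dR=W(x)P_x(B_x)=0.$$
Hence, $R$-almost surely, $D_\infty(P_x,R|h_{<t})\to0$ for every surviving $x$. Returns lie in $[0,1]$, so each of the two sums in $\delta_h(x,y)$ is at most $2D_\infty(P_x,P_y|h)$. The triangle inequality gives (b).

Both (a) and (b) hold $\xi^\pi$-almost surely because $R\ge\omega(\pi)\xi^\pi$. Finally, $P_x(f_x=0)=0$ for every $x$. Taking $x=(\pi,\nu)$ proves the last claim. It also proves (c), since $\xi^\pi=\sum_\nu\tilde w(\nu)\nu^\pi$. $\square$

Lemma 11 controls only the values of actions that the agent takes with non-negligible probability. The next lemma uses sampling to control the maximum over all actions.

**Lemma 12** (Sampling bounds the gain). *Fix $h$, $n\in\mathbb N$ and $\nu\in\mathcal N$. Put*
$$y:=(\pi,\nu),\qquad d:=\sum_xW(x|h)\delta_h(x,y),\qquad p:=q(\{1,\dots,n\}|h).$$
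*Then every hypothesis $x$ satisfies*
$$p\,W(x|h)^n\big(g_x(h)-\delta_h(x,y)\big)\le\sqrt{|\mathcal A|\,d}+d.$$

*Proof.* We omit $h$, and write $\mathbb E$ for the expectation over the agent's draws at $h$. For any $x$ and $a$,
$$\pi(a)|Q_x(a)-Q_y(a)|\le|\pi(a)-\sigma_x(a)|+|\sigma_x(a)Q_x(a)-\pi(a)Q_y(a)|.$$
Summing over $a$ gives
$$\sum_a\pi(a)|Q_x(a)-Q_y(a)|\le\delta(x,y).\tag{3}$$
Let $u(a):=\mathbb E|\hat Q(a)-Q_y(a)|$. Conditioning on $K$, finite or infinite, the triangle inequality gives $u(a)\le\sum_xW(x|h)|Q_x(a)-Q_y(a)|$. With (3), this yields
$$\sum_a\pi(a)u(a)\le d.\tag{4}$$

The chosen action $\hat a$ has law $\pi$, so $\mathbb EQ_y(\hat a)=V_y$. Therefore
$$\begin{aligned}\mathbb E\max_a\hat Q(a)-V_y&\le\sum_a\mathbb E\big[\mathbf 1\{\hat a=a\}\,|\hat Q(a)-Q_y(a)|\big]\\&\le\sum_a\min\{\pi(a),u(a)\}\ \le\ \sum_a\sqrt{\pi(a)u(a)}\ \le\ \sqrt{|\mathcal A|\,d}.\end{aligned}$$
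By (4) we also have $\mathbb E\sum_a\pi(a)\hat Q(a)\ge V_y-d$. So the nonnegative random variable
$$Y:=\max_a\hat Q(a)-\sum_a\pi(a)\hat Q(a)$$
satisfies $\mathbb EY\le\sqrt{|\mathcal A|\,d}+d$.

With probability at least $p\,W(x|h)^n$, we have $K\le n$ and all draws equal $x$. On that event,
$$Y=\max_aQ_x(a)-\sum_a\pi(a)Q_x(a)\ge g_x-\delta(x,y).$$
Since $Y\ge0$ always, the claim follows. $\square$

**Lemma 13** (Survivors have vanishing gain). *Suppose $\pi\in\mathcal P$ and the schedule is responsive. Along every history in $G$, we have $s(h_{<t})\to0$, and $g_x(h_{<t})\to0$ for every surviving $x$.*

*Proof.* Let $x=(\sigma,\nu)$ survive. Then $y:=(\pi,\nu)$ survives by Lemma 11(c). Let $d_t$ and $p_t$ be the quantities of Lemma 12 at $h_{<t}$, with $n$ from Definition 7. By Lemma 11(a), (b) and dominated convergence,
$$d_t\le4\|W(\cdot|h_{<t})-W_\infty\|_1+\sum_{x'}W_\infty(x')\,\delta_{h_{<t}}(x',y)\to0.$$
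The definition of $s$ and the triangle inequality give
$$W(y|h_{<t})\,d_t\le s(h_{<t})\le2d_t.$$
Thus $s(h_{<t})\to0$. Also, there is $c'>0$ such that $p_t>0$ and $p_t\ge c'd_t^{1/3}$ for all large $t$. For these $t$, Lemma 12 gives
$$g_x(h_{<t})\le\delta_{h_{<t}}(x,y)+\frac{\sqrt{|\mathcal A|}\,d_t^{1/6}+d_t^{2/3}}{c'\,W(x|h_{<t})^n},$$
including when $d_t=0$. The right side tends to zero. $\square$

Vanishing gain along one history does not by itself imply optimality. We therefore measure a policy by its eventual loss over *all* histories:
$$\ell_\nu(\sigma):=\limsup_{k\to\infty}\ \max_{|h|=k}\big(V_\nu^*(h)-V_\nu^\sigma(h)\big)\in[0,1].$$

**Lemma 14** (Improvement contracts the loss). *If $\sigma'$ is an $(m,\eta)$-improvement of $\sigma$ in $\nu$, then $\ell_\nu(\sigma')\le\gamma\,\ell_\nu(\sigma)+2\eta$.*

*Proof.* We omit $\nu$. Let $b:=\sup_h(V^\sigma(h)-V^{\sigma'}(h))$. By (I2),
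$$V^\sigma(h)-V^{\sigma'}(h)\le\sum_a\sigma'(a|h)\big(Q^\sigma(h,a)-Q^{\sigma'}(h,a)\big)\le\gamma b.$$
Hence $b\le0$, and so $Q^{\sigma'}\ge Q^\sigma$. For $|h|=k\ge m$, (I3) and the Bellman optimality equation give
$$V^{\sigma'}(h)\ge\max_aQ^\sigma(h,a)-2\eta\ge V^*(h)-\gamma\max_{|h'|=k+1}\big(V^*(h')-V^\sigma(h')\big)-2\eta.$$
Rearrange, maximize over $|h|=k$, and take the upper limit in $k$. $\square$

We can now prove the main theorem, by running policy iteration inside the set of survivors.

**Theorem 15** (Main Theorem: Sampled Self-AIXI converges to AIXI almost surely). *Suppose $\mathcal P$ contains $\pi_T$ and is closed under improvement, as in Propositions 9 and 10. Let the schedule be responsive. Then, in either mode and for every $\mu\in\mathcal M$,*
$$V_\xi^*(h_{<t})-V_\xi^{\pi_T}(h_{<t})\to0\qquad\mu^{\pi_T}\text{-almost surely}.\tag{5}$$
*With joint sampling we have in addition*
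$$V_\mu^*(h_{<t})-V_\mu^{\pi_T}(h_{<t})\to0\qquad\mu^{\pi_T}\text{-almost surely}.\tag{6}$$
*Both limits also hold in expectation.*

*Proof.* Fix an infinite history in $G$ and a surviving $\nu\in\mathcal N$. Let $S$ be the set of surviving policies. It contains $\pi$. We claim that
$$L:=\inf_{\sigma\in S}\ell_\nu(\sigma)=0.$$

Take $\sigma\in S$ and a rational $\eta>0$. By Lemma 13 there is an $m$ such that $g_\nu^\sigma(h)\le\eta$ at every prefix $h$ of our history with $|h|\ge m$. Let $\sigma'\in\mathcal P$ be an $(m,\eta)$-improvement of $\sigma$ in $\nu$. The choice of $\sigma'$ depends on the infinite history. This is permitted because Lemmas 11 and 13 hold on $G$ for all hypotheses simultaneously.

By (I1), the policies $\sigma'$ and $\sigma$ agree at every prefix of our history. Therefore
$$\omega(\sigma'|h_{<t})=\frac{\omega(\sigma')}{\omega(\sigma)}\,\omega(\sigma|h_{<t})\qquad\text{for all }t,$$
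and so $\sigma'\in S$. Lemma 14 gives $L\le\gamma\ell_\nu(\sigma)+2\eta$. Taking the infimum over $\sigma$ and $\eta$ yields $L\le\gamma L$, which proves the claim.

For every $\sigma\in S$, Lemma 11(b) gives $V_\nu^\sigma(h_{<t})-V_\nu^\pi(h_{<t})\to0$. Hence $\limsup_t(V_\nu^*-V_\nu^\pi)(h_{<t})\le\ell_\nu(\sigma)$. Since $L=0$,
$$V_\nu^*(h_{<t})-V_\nu^\pi(h_{<t})\to0\qquad\text{for every surviving }\nu.\tag{7}$$
By linearity in the environment, Lemma 11(a) and dominated convergence,
$$0\le(V_\xi^*-V_\xi^\pi)(h_{<t})\le\sum_{\nu\in\mathcal N}\tilde w(\nu|h_{<t})\,(V_\nu^*-V_\nu^\pi)(h_{<t})\to0.$$
We have $\mu^\pi(G)=1$ because $\xi^\pi\ge w(\mu)\mu^\pi$. This proves (5). With joint sampling, $\mu$ survives $\mu^\pi$-almost surely by Lemma 11, so (7) proves (6). Bounded convergence gives the limits in expectation. $\square$

The quantity $V_\xi^\pi(h)$ is the Legg-Hutter intelligence of $\pi$ given $h$ [1, Definition 6]. So (5) says that the agent's intelligence approaches the maximum almost surely. We can also recover the exact gap that appears in (1), on the histories generated by our agent.

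**Corollary 16** (Vanishing sampling suffices). *Under the assumptions of Theorem 15 with the vanishing schedule, for every $\mu\in\mathcal M$,*
$$\tau(h_{<t})\to0\quad\text{and}\quad V_\xi^*(h_{<t})-V_\xi^{\pi_S}(h_{<t})\to0\qquad\mu^{\pi_T}\text{-almost surely}.$$

### 4.2 Necessity of sampling

The vanishing schedule reacts to the posterior. A schedule fixed in advance cannot let the sampling noise vanish, even along a subsequence. In the next theorem the policy prior is arbitrary and is chosen before the environment.

**Theorem 17** (Averaging fails for every policy prior). *Let $\{0,1\}\subseteq\mathcal A$ and $\{0,\frac12,1\}\subseteq\mathcal R$. Let $\mathcal P$ contain the policy $\sigma_0$ that always plays $0$, and let $\omega$ be any prior. Suppose the schedule depends only on time and*
$$\liminf_t\mathbb E_{q_t}[1/K]=0.$$
*Then there are a deterministic environment $\mu$ and $\varepsilon>0$ such that, for every $\mathcal M\ni\mu$ and every prior with $w(\mu)\ge1-\varepsilon$, the self-sampling agent satisfies*
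$$\limsup_t\ \mathbb E_\mu^{\pi_T}\big[V_\xi^*(h_{<t})-V_\xi^{\pi_T}(h_{<t})\big]\ge\varepsilon.$$
*If the schedule is computable, $\mu$ can be chosen computable.*

The class $\mathcal M$ may contain all computable environments. Together, Proposition 9 and Theorems 15 and 17 give a characterization.

**Corollary 18** (Dichotomy). *Take actions and rewards as in Theorem 17, the class $\mathcal P^O$, any $O$-estimable prior $\omega$, and a computable schedule depending only on time. Let ties be broken by $O$. The self-sampling agent satisfies (5) for every $(\mathcal M,w)$ with $O$-estimable mixture if and only if $\liminf_t\mathbb E_{q_t}[1/K]>0$.*

The case $K\equiv\infty$ concerns the original agent.

**Corollary 19** (Unmodified Self-AIXI). *For the class $\mathcal P^O$ and any prior $\omega$ as in Corollary 18, there is a computable $\mu$ with the following properties when $\mathcal M=\{\mu\}$: $\pi_S\in\mathcal P^O$, condition (2) holds with $\alpha=0$, and (1) fails.*

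Thus the main theorem of [1] fails as literally stated. The proof of their Theorem 16 applies the off-policy inequality to $V_\xi^*-V_\xi^\zeta$, whereas its hypothesis concerns $V_\xi^*-V_\xi^{\pi_S}$.

**Remark 20** (Closure cannot be dropped). Let $\gamma=0.9$, $\mathcal A=\{0,1\}$, $K\equiv1$ and $\mathcal M=\{\mu\}$, with $\mu$ as follows. At the start, action $0$ pays $\frac12$ and stays, while action $1$ pays $0$ and leads to a fork. At the fork, action $0$ pays $\frac12$ forever. The actions $111$ pay $0$ each and then $1$ forever. Anything else pays $0$ forever.

Let $\sigma$ be the uniform policy. Let $\pi$ play $0$ as long as all past actions are $0$, and be greedy for $Q_\mu^\sigma$ otherwise. Put $\mathcal P=\{\pi,\sigma\}$.

After the first action $1$, the posterior is concentrated on $\sigma$, which prefers $0$ at the fork because $\frac12>\gamma^3/4$. At the start, $\pi$ prefers $0$ because $\frac12>\gamma/2$. So does $\sigma$: its value for action $1$ is below $\frac12$, and its value for action $0$ lies strictly between that value and $\frac12$. Hence $\pi_T=\pi\in\mathcal P$, but the gap stays at least $\gamma^4-\frac12>0$.

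## 5 Related work

### 5.1 Universal Artificial Intelligence

Posterior sampling goes back to Thompson [18]. Ortega and Braun [13] sample an environment at every step and act optimally for it. Leike et al. [7] keep each sample for an effective horizon and prove asymptotic optimality in mean. They show that their agent does not converge almost surely, and suggest resampling at every step. Attention to hypotheses of non-vanishing weight, as in Lemma 11, also appears in their proof. Inq [8] is strongly asymptotically optimal, with exploration probabilities tied to information gain, and our vanishing schedule follows that general idea. All these agents plan.

The counterexample in Theorem 17 is related to the dogmatic priors of Leike and Hutter [10] and to self-confirming equilibrium [19]. Here the false off-path belief concerns the agent's own behavior.

### 5.2 Comparison with other methods in the literature

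Table 1 compares the closest guarantees. Kim and Lee [3] need no closure assumption, so for arbitrary policy classes the two results have different hypotheses. For the reflective-oracle class our closure assumption is automatic, and Theorem 15 removes both their residual error and their uniform exploration.

| Agent | Plans | Uniform exploration | Guarantee |
|---|---|---|---|
| Self-AIXI [1] | No | No | Can fail (Corollary 19) |
| $\varepsilon$-greedy Self-AIXI [3] | No | Yes | Asymptotic gap at most $\varepsilon$ |
| Thompson sampling [7] | Yes | No | $\mu$-gap $\to0$ in mean |
| Inq [8] | Yes | No | $\mu$-gap $\to0$ almost surely |
| Self-sampling | No | No | $\xi$-gap $\to0$ almost surely |
| Joint sampling | No | No | Both gaps $\to0$ almost surely |

Table 1: Guarantees under each result's assumptions. The $\nu$-gap is $V_\nu^*-V_\nu^\pi$.

Lemma 14 is the classical policy iteration estimate [16]. Closure under policy improvement is used in the analysis of policy gradients by Bhandari and Russo [15]. The role of (I1) here is to preserve the likelihood of a surviving policy. The square-root step in Lemma 12 resembles the information-ratio argument of Russo and Van Roy [14].

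### 5.3 Agents modeling themselves

Catt et al. [1] list Thompson sampling as a direction for future work. Wyeth et al. [4] show that Self-AIXI belongs to a reflective-oracle class. Proposition 9 adapts their construction and the oracle tie-breaking of [12]. Criticism of the assumptions in [1] is credited to Wyeth in [3, Section 5].

Meulemans et al. [5] extend self-prediction to embedded agents with $k$-step planning. To our recollection, they also give particular priors under which such agents fail to approach the optimal planner. We claim no priority for the existence of a bad prior. Theorem 17 applies to every policy prior and identifies the sampling threshold.

## 6 Discussion, Future Work and Limitations

**Practical considerations.** A finite-sample agent evaluates finitely many policies per step. Our results show that this approximation has a guarantee which the exact average lacks, and that letting the sample size grow without bound on a fixed schedule loses the guarantee. We assume that each sampled policy is evaluated exactly.

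**Safety implications.** The two modes serve different purposes. Self-sampling targets AIXI's value and avoids dominated actions (Remark 6). Joint sampling achieves asymptotic optimality in the true environment, and so carries the risks known to accompany that property [9].

**Limitations.** We give no convergence rate. We use geometric discounting and proper probability measures. Like the earlier analyses, ours requires the agent to belong to its policy class, and the universal instance uses an oracle. Theorem 17 requires a large prior weight on $\mu$, so it does not exclude convergence of unmodified Self-AIXI for particular pairs $(w,\omega)$.

**Future work.** It would be useful to bound the number of $\varepsilon$-suboptimal steps in terms of the prior weights of improved policies, and to treat discounting with a growing effective horizon.

## 7 Conclusion

Greedy action against an exactly averaged self-model can remain suboptimal forever, whichever universal policy prior is used. Sampling removes this obstacle, because the self-models that survive the data include improvements of one another. The resulting one-step agent converges to AIXI almost surely without forced exploration. When it also samples the environment, it converges to the optimal value of the true environment.

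## A Proofs

### Proof of Proposition 9

*Estimation.* By (R2), bisection estimates $\bar\lambda_M(a|h)$ uniformly in $M$. Truncating $Q_x(h,a)$ or $V_x(h)$ after $k$ steps gives a polynomial in finitely many estimable numbers, with error at most $\gamma^k$. So $Q_x$, $V_x$ and $g_x$ are estimable uniformly in $x$.

The average of a bounded, uniformly estimable function under an estimable probability distribution is estimable: add terms until the remaining mass is small enough. The posterior normalizers are averages of this kind. They are positive because $\mathcal P^O$ contains the uniform policy and, for joint sampling, $\mathcal M$ contains a full-support environment. Hence $W$, $\bar Q$, $s$ and $\tau$ are estimable.

*Sampling.* An oracle machine can sample exactly from an estimable distribution on a countable set. It generates a uniform real bit by bit and compares it with increasingly precise cumulative sums. This halts almost surely.

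*Maximization.* Let $v,v'\in[0,1]$ be estimable. Consider the machine that outputs a fixed action $a$ with probability $(1+v-v')/2$, and another action otherwise. It halts almost surely, so by (R1) its distribution $\bar\lambda$ equals its output distribution. Query it at $u=\frac12$. By (R2), the answer $1$ implies $v\ge v'$, and the answer $0$ implies $v\le v'$. So $|\mathcal A|-1$ comparisons find an exact maximizer of an estimable function on $\mathcal A$.

Definition 5 can therefore be carried out by an almost surely halting oracle machine. By (R1), $\pi_T\in\mathcal P^O$.

*Closure.* Given $\sigma,\nu,m,\eta$, define a machine as follows. On input $h$, it computes $\hat g$ with $|\hat g-g_\nu^\sigma(h)|\le\eta/2$. If $|h|\ge m$ and $\hat g>3\eta/2$, it outputs a maximizer of $Q_\nu^\sigma(h,\cdot)$. Otherwise it samples from $\sigma(\cdot|h)$.

If $g_\nu^\sigma(h)\le\eta$, then $\hat g\le3\eta/2$, which gives (I1). Both branches satisfy (I2). For (I3), let $|h|\ge m$. If $g_\nu^\sigma(h)>2\eta$, the machine surely maximizes. Otherwise (I3) follows from (I2). $\square$

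### Proof of Proposition 10

Give the set of policies the product topology. It is a compact, convex, metrizable subset of a locally convex space. Each map $\sigma\mapsto Q_\nu^\sigma(h,a)$ is a uniform limit of polynomials, and so is continuous.

Define $I_{\nu,m,\eta}\sigma$ to equal $\sigma$ when $|h|<m$. At other histories let it equal $(1-\lambda)\sigma(\cdot|h)+\lambda\kappa$, where
$$\lambda:=\min\{1,(g_\nu^\sigma(h)/\eta-1)^+\},\qquad\kappa(a)\propto\big(Q_\nu^\sigma(h,a)-\max_bQ_\nu^\sigma(h,b)+\eta\big)^+.$$
This map is continuous in $\sigma$ and satisfies (I1). If $\lambda>0$, then $g_\nu^\sigma(h)>\eta$, so every action in the support of $\kappa$ has value above $V_\nu^\sigma(h)$. This gives (I2). Property (I3) follows from $\lambda=1$ if $g_\nu^\sigma(h)\ge2\eta$, and from (I2) otherwise.

Add the uniform policy to $\mathcal P_0$. An *index* is a root in $\mathcal P_0\cup\{*\}$ followed by a finite sequence of triples $(\nu,m,\eta)$. Fix any positive prior on this countable set. For a policy $\rho$, let $\mathcal P[\rho]$ be the class obtained by substituting $\rho$ for $*$ and applying the indicated operators. It contains $\rho$ and $\mathcal P_0$, and it is closed under improvement. At each history, the quantities $W$, $Q_x$, $\bar Q$ and $s$ are continuous in $\rho$, by dominated convergence and positivity of the policy normalizer.

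Let $\Phi(\rho)$ be the set of agents of Definition 5 for $\mathcal P[\rho]$, over all tie-breaking rules. It is nonempty and convex. To see that its graph is closed, let $\rho_j\to\rho$ and $\pi_j\to\pi$ with $\pi_j\in\Phi(\rho_j)$. There are countably many pairs consisting of a history and an outcome of the draws. Pass to a subsequence along which the action distribution converges for every such pair. By continuity, each limit is supported on maximizers for $\rho$. At each history the law of the draws converges pointwise, and hence in $\ell^1$. So $\pi\in\Phi(\rho)$.

By [17], a correspondence with closed graph and nonempty convex values, from a nonempty compact convex subset of a Hausdorff locally convex space to itself, has a fixed point. Take $\pi\in\Phi(\pi)$ and $\mathcal P:=\mathcal P[\pi]$. $\square$

### Proof of Corollary 16

By Lemma 13, $\tau(h_{<t})\to0$ $\xi^\pi$-almost surely. The distributions $\pi(\cdot|h)$ and $\pi_S(\cdot|h)$ differ by at most $\tau(h)$ in total variation. So $F:=|V_\xi^\pi-V_\xi^{\pi_S}|$ satisfies
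$$F(h_{<t})\le\tau(h_{<t})+\gamma\,\mathbb E_\xi^\pi[F(h_{<t+1})\,|\,h_{<t}].$$
Iterating, for $t\ge j$ we get
$$F(h_{<t})\le\frac1{1-\gamma}\,\mathbb E_\xi^\pi\Big[\sup_{k\ge j}\tau(h_{<k})\,\Big|\,h_{<t}\Big].$$
As $t\to\infty$, the conditional expectation converges almost surely to $\sup_{k\ge j}\tau(h_{<k})$. Letting $j\to\infty$ shows that $F(h_{<t})\to0$ $\xi^\pi$-almost surely. Both limits hold $\mu^\pi$-almost surely by dominance, and (5) completes the proof. $\square$

### Proof of Theorem 17

*Constants.* Put $\omega_0:=\omega(\sigma_0)$ and $\beta:=\gamma\omega_0/5$. Choose $m\ge1$ with $\gamma^m\le\beta$, and put
$$\varepsilon:=(1-\gamma)\gamma^m/16\le\beta.$$
Choose times $t_1<t_2<\dots$ with $t_{k+1}>t_k+m$ and $\mathbb E_{q_{t_k}}[1/K]<2^{-k}$. For a computable schedule, a dovetailed search finds a computable sequence of such times.

*Baseline.* Let $h^\circ$ be the infinite history in which every action is $0$ and the observation is constant. Its reward is $\frac12$ at the times $t_k+m$ and $1$ at all other times. The numbers
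$$z_t:=\sum_\sigma\omega(\sigma)\prod_{i<t}\sigma(0|h^\circ_{<i})$$
decrease to a limit $z_\infty\ge\omega_0$. Choose $k_0$ so that $z_\infty/z_{t_{k_0}}\ge1-\beta$ and $\sum_{k\ge k_0}2^{-k}\le\beta^2/2$. Call the times $t_k$ with $k\ge k_0$ *offer times*.

*Environment.* The environment $\mu$ always gives the same observation. It follows $h^\circ$ as long as the agent plays $0$. Suppose the first nonzero action occurs at time $t$.

- If $t$ is an offer time and $a_t=1$, then $r_t=1$. All later rewards are $1$ if $a_{t+1}=1$, and $0$ otherwise.
- In every other case, all rewards from time $t$ on are $0$. We call such an action *fatal*.

Since $\mu$ is deterministic, $w(\mu|h^\circ_{<t})\ge w(\mu)\ge1-\varepsilon$. So at $h^\circ_{<t}$, the values and action values of any policy in $\xi$ and in $\mu$ differ by at most $\varepsilon$.

*The agent stays on the baseline with probability at least $\frac12$.* At $h^\circ_{<t}$, for every $\sigma$, a fatal action has $\xi$-value at most $\varepsilon$. Action $0$ has $\xi$-value at least $(1-\gamma)/2-\varepsilon>\varepsilon$. So no fatal action is played.

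Now let $h=h^\circ_{<t_k}$ with $k\ge k_0$. The baseline return from $h$ is at least $1-\gamma^m\ge1-\beta$, and
$$\sum_\sigma\omega(\sigma|h)\prod_{i\ge t_k}\sigma(0|h^\circ_{<i})=\frac{z_\infty}{z_{t_k}}\ge1-\beta.$$
It follows that
$$\sum_\sigma\omega(\sigma|h)Q_\mu^\sigma(h,0)\ge(1-\beta)^2\ge1-2\beta.\tag{8}$$
On the other hand, $\omega(\sigma_0|h)=\omega_0/z_{t_k}\ge\omega_0$ and $Q_\mu^{\sigma_0}(h,1)=1-\gamma$. Hence
$$\sum_\sigma\omega(\sigma|h)Q_\mu^\sigma(h,1)\le1-\gamma\omega_0=1-5\beta.\tag{9}$$
Therefore $\bar Q(h,0)-\bar Q(h,1)\ge3\beta-2\varepsilon\ge\beta$.

If $K=\infty$, the agent plays $0$. Given a finite $K$, the difference $\hat Q(0)-\hat Q(1)$ is an average of $K$ independent variables in $[-1,1]$ with mean at least $\beta$. By Chebyshev's inequality it is nonpositive with probability at most $1/(K\beta^2)$. Thus $\pi(1|h)\le2^{-k}/\beta^2$. These bounds sum to at most $\frac12$ over $k\ge k_0$.

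*The gap persists.* At the same history $h$, playing $1$ twice earns value $1$ in $\mu$, so $V_\xi^*(h)\ge1-\varepsilon$. The agent plays $0$ with probability at least $\frac12$. In that case its reward at time $t_k+m$ is at most $\frac12$ whatever it does, because no offer time lies in $(t_k,t_k+m]$. So
$$V_\mu^\pi(h)\le1-(1-\gamma)\gamma^m/4=1-4\varepsilon,\qquad V_\xi^\pi(h)\le1-3\varepsilon.$$
The gap at $h$ is at least $2\varepsilon$, and $h$ is reached with probability at least $\frac12$. The gap is nonnegative everywhere, so its expectation is at least $\varepsilon$ at every offer time. $\square$

### Proof of Corollary 19

Apply Theorem 17 with $K\equiv\infty$ and $\mathcal M=\{\mu\}$. Then (1) fails, and $\pi_S\in\mathcal P^O$ by Proposition 9. The proof of Theorem 17 shows that $\pi_S$ follows $h^\circ$ surely.

After a fatal action, all policies have value $0$. After action $1$ at an offer time, every policy assigns value $1$ to a second action $1$ and value $0$ to the other actions, so $\pi_S$ is optimal there. Hence $\Delta(h^\circ_{<t}ae)=0$ whenever $a\ne0$ and $\mu(e|h^\circ_{<t}a)=1$. With $\alpha=0$, both sides of (2) equal $\Delta(h^\circ_{<t+1})$. $\square$

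## B Conditioning on the current action

Suppose that $\bar Q$ is replaced by $Q_\xi^\zeta$ in Definition 4 and in the case $K=\infty$ of Definition 5. This function has the estimability and continuity properties used in Propositions 9 and 10.

In Section 4.1, only (4) needs an additional argument. Omitting $h$ from policies and values, we have
$$\zeta(a)=\sum_xW(x|h)\sigma_x(a),\qquad\zeta(a)Q_\xi^\zeta(a)=\sum_xW(x|h)\sigma_x(a)Q_x(a).$$
By convexity, $\delta_h((\zeta,\xi),y)\le d$. Applying (3) to the pair $(\zeta,\xi)$ gives (4) conditionally on $K=\infty$. So Theorem 15 and Corollary 16 hold unchanged.

For Theorem 17, assume in addition that $\mathcal P$ contains the policy $\sigma_1$ that follows $\zeta$ up to and including the first nonzero action, and plays $0$ afterwards. This holds for $\mathcal P^O$ with any $O$-estimable prior. Put $\omega_0:=\min\{\omega(\sigma_0),\omega(\sigma_1)\}$.

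Immediately after the first nonzero action, the posterior weight of $\sigma_1$ still equals its prior weight. So at an offer time, $Q_\mu^\zeta(h,1)\le1-\gamma\omega_0$. Also,
$$Q_\mu^\zeta(h,0)\ge(1-\beta)\,z_\infty/z_{t_k+1}\ge1-2\beta.$$
These two bounds replace (9) and (8) when $K=\infty$. The rest of the proof, and Corollaries 18 and 19, are unchanged.
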